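# Local minima of cross-validation in functional single-index k-nearest neighbor relative error regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the local minima of the least-squares cross-validation criterion that selects the index of a functional single-index relative error smoother. We assume independent Gaussian curves, a smooth model with responses bounded away from zero and infinity, a trimmed criterion with positive limiting curvature, and a fixed search space of dimension $d+1$ containing the true index. For the k-nearest neighbor (k-NN) smoother with $n^{2/3+\eta}\le k\le n^{1-\eta}$, we find, under a nondegeneracy condition, an explicit asymptotic equivalent of the expected number of local minima near the true index. Its order is $(k+n^2k^{-3/2})^d\ge n^{4d/5}$ for every kernel proportional to $(1-y^2)_+^q$, $q=1,2,\dots$. In contrast, with a fixed bandwidth of order $n^{-1/5}$ and $q\ge3$, the local minimum is unique with probability tending to one.

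**Keywords:** functional single-index model; relative error regression; k-nearest neighbors; cross-validation; local minima

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 60D05

## 1. Introduction

Functional data analysis deals with observations that are curves, and nonparametric regression on such covariates suffers from the scarcity of close neighbors [1]. The functional single-index model [2] avoids this difficulty by letting the response depend on one projection of the curve. The direction of projection is usually chosen by least-squares cross-validation (LSCV), which was studied in [3, 4] for vector covariates and in [5] for curves.

For positive responses, it is often preferable to measure errors in proportion to the response. This leads to smoothers built from two inverse moments [6]. They can use a fixed bandwidth or the distance to the k-th nearest neighbor [7]. The two choices are normally analyzed together, by bracketing the random radius between deterministic ones [8]. For single-index regression, k-NN rates that are uniform in k and in the direction were obtained in [9].

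Alshahrani and Bouabsa [10] combine these ingredients for quasi-associated data. In Section 6.2 of their paper, they suggest that the k-NN smoother reacts more strongly than the kernel smoother to a small change of index, because its radius depends on the ordering of the projected distances. They also describe the optimization landscape of LSCV as comparatively stable. These remarks raise a question: *how many local minima does the k-NN criterion have, and how many does the kernel criterion have?* Bracketing cannot answer it, since it controls values and not slopes.

The closest earlier results concern other criteria. Hall and Marron [11] studied local minima of cross-validation in the bandwidth of a density estimator. Steele and Steiger [12] and Krivulin [13] studied the number of local minima of the least median of squares objective. Mei, Bai and Montanari [14] showed that smooth empirical risks inherit the nondegenerate critical points of their limits. We know of no count for index selection or for a nearest neighbor radius.

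We answer the question for independent Gaussian curves and a trimmed criterion, under the assumptions of Section 3. If the index has $d$ free parameters, the usual tuning $h\asymp k/n\asymp n^{-1/5}$ gives the following numbers of local minima near the true index.

| Kernel | Fixed bandwidth | k-NN radius |
|---|---|---|
| Epanechnikov | mean at most $n^{2d/5+o(1)}$ | mean of exact order $n^{4d/5}$ |
| Triweight or smoother | one, with probability tending to 1 | mean of exact order $n^{4d/5}$ |

We also find the leading constant for the k-NN criterion, and show that no $k$ in $[n^{2/3+\eta},n^{1-\eta}]$ gives a smaller order. The proof uses the area formula, as in the Kac–Rice method [15], and a Gaussian projection argument of the kind used to count k-sets [16]. Averaging over the true index removes the need for a local limit theorem for the gradient.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. These probabilities are summable, so such statements also hold in the almost complete sense.

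Section 2 defines the criteria and Section 3 states the results. Section 4 collects the tools, Section 5 contains the proofs, and Sections 6 and 7 discuss the findings.

## 2. Model and estimator

### 2.1. Single-index model and semi metric

Let $Z$ be a centered Gaussian element of a separable Hilbert space. Let $\mathcal E$ be a fixed subspace of dimension $d+1\ge2$ on which the covariance of $Z$ is nondegenerate, such as the span of the leading Karhunen–Loève directions. Put
$$\Theta=\{\theta\in\mathcal E:\operatorname{Var}\langle\theta,Z\rangle=1\}.$$
In suitable coordinates, $\Theta$ is the unit sphere of $\mathbb R^{d+1}$ and $\langle\theta,Z\rangle=\theta\cdot X$, with $X$ standard Gaussian. We observe copies $Z_1,\dots,Z_n$ of $Z$ and responses
$$W_i=m(\langle\theta_0,Z_i\rangle,\varepsilon_i),\qquad\theta_0\in\Theta.$$
Write $U_i=\theta\cdot X_i$, and let $D_{ij}=|U_j-U_i|$ be the index semi metric. The standard normal density is $f$, and $\Pi_\theta$ is the orthogonal projection onto $\theta^\perp$.

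### 2.2. Relative error regression estimators

The leave-one-out estimators of [10, (6.1) and (6.3)] are
$$\widehat r_i(\theta)=\frac{\sum_{j\ne i}W_j^{-1}L(D_{ij}/T_i)}{\sum_{j\ne i}W_j^{-2}L(D_{ij}/T_i)},\qquad 0/0=0.$$
For the **k-NN estimator**, $T_i=T_i(\theta)$ is the k-th smallest of the $D_{ij}$, $j\ne i$. For the **kernel estimator**, $T_i=h$.

### 2.3. Index selection

Given a trimming weight $\omega$, the LSCV criterion is
$$CV(\theta)=\frac1n\sum_{i=1}^n\omega(U_i)\,(W_i-\widehat r_i(\theta))^2 .$$
Let $\mathcal N_n^{\rm kNN}$ and $\mathcal N_n^{\rm ker}$ be its numbers of strict local minimizers, for the two estimators, in the open cap of radius $\delta$ about $\theta_0$.

To describe the limit of the criterion, put, for $\theta,s\in\Theta$ and $l=1,2$,
$$g_l(u;\theta,s)=\mathbb E[m(s\cdot X,\varepsilon)^{-l}\mid\theta\cdot X=u],\qquad\rho=g_1/g_2,$$
$$M(\theta,s)=\mathbb E\big[\omega(\theta\cdot X)\{m(s\cdot X,\varepsilon)-\rho(\theta\cdot X;\theta,s)\}^2\big].$$
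When $s=\theta$, we write $g_l(u)$ and $\rho(u)$. Thus $\rho(u)$ is the relative error regression function. By rotation invariance, $M(\theta,s)=F(\varphi)$ for an even function $F$ of the angle $\varphi$ between $\theta$ and $s$.

## 3. Assumptions and main results

### 3.1. Kernel estimator: number of local minima

**(A1)** The pairs $(Z_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $Z_i$.

**(A2)** We have $m\ge c>0$, and $m$ is infinitely differentiable in its first argument. The function $m$ and each of these derivatives are bounded.

**(A3)** $L(y)=c_q(1-y^2)_+^q$ for an integer $q\ge1$, with $\int L=1$.

**(A4)** The weight $\omega\ge0$ is a $C^3$ piecewise polynomial with finitely many pieces, supported in $[-A+1,A-1]$.

**(A5)** The curvature $Q=F''(0)$ is positive.

Throughout, $\eta>0$ and $\delta\in(0,\delta_0]$ are fixed, where $\delta_0>0$ depends only on $F$.

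**Theorem 3.1.** *Assume (A1)–(A5).*

*(i) If $q=1$ and $n^{-1/3+\eta}\le h\le n^{-\eta}$, then $\mathbb E\mathcal N_n^{\rm ker}\le n^{o(1)}h^{-2d}$.*

*(ii) If $q\ge3$ and $n^{-1/4+\eta}\le h\le n^{-\eta}$, then $\mathcal N_n^{\rm ker}=1$ w.o.p.*

### 3.2. Commentary on hypotheses (A1)–(A5)

Independence is the simplest case of quasi-association, and (A2) makes all inverse moments finite. The local minima found below are therefore caused neither by dependence nor by small responses. The choice $q=1$ is the Epanechnikov kernel used in [10].

To check (A5), let $\mu(u)=\mathbb E\,m(u,\varepsilon)$, $\mu_2(u)=\mathbb E\,m(u,\varepsilon)^2$ and $\mathcal Dg=g''-ug'$. For a standard normal $V$,
$$\mathbb E\,g(u\cos\varphi+V\sin\varphi)=g(u)+\tfrac12\varphi^2\mathcal Dg(u)+O(\varphi^4).$$
It follows that
$$Q=\int\omega f\,\big\{\mathcal D\mu_2-2\rho\,\mathcal D\mu-2(\mu-\rho)(\mathcal D\rho+2\rho'g_2'/g_2)\big\}.$$

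In the additive model $m=\psi(u)+\sigma\varepsilon$ with bounded centered noise, $Q\to2\int\omega f\psi'^2$ as $\sigma\to0$. In the multiplicative model $m=\psi(u)\varepsilon$ with $\mathbb E\varepsilon=1$, put $c_0=\mathbb E\varepsilon^{-1}/\mathbb E\varepsilon^{-2}\in(0,1]$. Integration by parts gives $Q\to2c_0(6-5c_0)\int f\psi'^2$ as $\omega\uparrow1$. In this model, (A5) holds for every nonconstant link once the trimming is light enough.

### 3.3. The k-NN estimator: number of local minima

Define $\kappa_1=\int y^2L(y)\,dy$, $\kappa_2=\int y^2L'(y)^2\,dy$, and
$$t_n(z)=\frac{k}{2nf(z)},\qquad b=\rho''+2\rho'\frac{(g_2f)'}{g_2f},\qquad\tau^2(z)=\frac1{g_2(z)^2}\,\mathbb E\frac{(m(z,\varepsilon)-\rho(z))^2}{m(z,\varepsilon)^4}.$$

**(H1)** $n^{2/3+\eta}\le k\le n^{1-\eta}$.

**(H2)** For each $z$, the variable $m(z,\varepsilon)$ is nondegenerate. The function $\omega b$ is not identically zero.

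For each $z$, consider the following mutually independent variables.

- $\xi$ has the law of $m(z,\varepsilon)-\rho(z)$.
- $\gamma_1,\gamma_2$ are normal, with mean $\kappa_1b(z)t_n(z)$ and variance $2\kappa_2\tau^2(z)/(k\,t_n(z)^2)$.
- Each of $B_1,\dots,B_4$ is the sum of an independent random number of independent copies of $\xi$. This number equals $j\ge0$ with probability $\frac23\,3^{-j}$.

Set
$$\Lambda_n=n\int\omega(z)f(z)^2\Big\{6\,\mathbb E|\gamma_1\xi|+\mathbb E\big|\gamma_1(B_1-B_2)+\gamma_2(B_3-B_4)\big|\Big\}dz.\tag{3.1}$$

**Theorem 3.2.** *Under (A1)–(A5), (H1) and (H2),*
$$\mathbb E\mathcal N_n^{\rm kNN}=(1+o(1))\Big(\frac{\Lambda_n}{Q}\Big)^d,\qquad\Lambda_n\asymp k+\frac{n^2}{k^{3/2}}.$$
*In particular, $\mathbb E\mathcal N_n^{\rm kNN}\ge c\,n^{4d/5}$ for some $c>0$ and all large $n$. For each $\zeta>0$, w.o.p. all local minimizers in the cap lie within $n^\zeta(k/n+nk^{-3/2})$ of $\theta_0$.*

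### 3.4. Commentary on hypotheses (H1) and (H2)

The range in (H1) contains the usual choice $k\asymp n^{4/5}$. It ensures that the first derivatives of the smoother are consistent.

Hypothesis (H2) says that the smoother has a nonzero leading variance and a nonzero leading bias. Since $(g_2f)^2b=((g_2f)^2\rho')'$ and $\rho$ is bounded, $b$ vanishes on the whole line only if $\rho$ is constant. The condition on $b$ thus holds for every nonconstant $\rho$ under light trimming.

## 4. Technical tools

In this section, (A1)–(A5) hold and $n^{-1/3+\eta}\le h\le n^{-\eta}$. For both estimators we link the tuning parameters by $k=nh$. Put
$$a_n=h+(nh^3)^{-1/2}\le2n^{-\eta}.$$
Then $na_n=k+n^2k^{-3/2}$, $ha_n=h^2+k^{-1/2}$ and $(kh)^{-1}\le a_n^2$.

We write $Y\prec y_n$, or $Y=O_\prec(y_n)$, if for every $\zeta>0$ the bound $|Y|\le n^\zeta y_n$ holds w.o.p., simultaneously for all parameter values and indices under consideration.

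We treat the true index as a variable $s\in\Theta$. That is, we keep $(X_i,\varepsilon_i)$ fixed and put $W_i=m(s\cdot X_i,\varepsilon_i)$. This defines $CV(\theta,s)$, and a count $\mathcal N(s)$ in the cap about $s$. Let
$$S_l(u,t)=\frac1{nt}\sum_jW_j^{-l}L\Big(\frac{U_j-u}t\Big),\qquad R=S_1/S_2.$$
Derivatives of these sums are taken term by term, with $L'=0$ outside $(-1,1)$.

**Lemma 4.1.** *The following bounds are uniform in $\theta$ and $s$.*

*(i) We have $\max_i|X_i|\prec1$. Every bounded interval $I$ contains $n\int_If+O_\prec(1+\sqrt{n|I|})$ of the $U_j$. In particular, w.o.p. the k-NN radii satisfy $T_i=(1+o(1))t_n(U_i)$ whenever $|U_i|\le A$.*

*(ii) Let $|u|\le A+1$ and $t\asymp h$. The differences $S_l-g_lf$ and $R-\rho$, and their $s$-derivatives of order at most two, are $\prec ha_n$. After one further derivative in $\theta$, $u$ or $t$, they are $\prec a_n$. This remains true if one observation is omitted.*

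We next describe where the criterion is not smooth. For the k-NN estimator, a *wall* is a set $\{\theta:\theta\cdot N=0\}$ whose normal has one of the forms
$$N=X_j-X_l\quad\text{(a pair)},\qquad N=X_j+X_l-2X_i\quad\text{(a triple with center }i).$$
At a point of the wall, its *position* is $z=U_j$ for a pair and $z=U_i$ for a triple. If $|U_i|\le A$ and $D_{ij}=D_{il}=T_i$, the wall expressing this tie is *active through $i$*. It is a pair if $U_j$ and $U_l$ are on the same side of $U_i$, and a triple otherwise.

For the kernel estimator, the walls are $\{\theta:\theta\cdot(X_j-X_i)=h\}$. At each of its points, such a wall is active through those of $i,j$ whose projections lie in $[-A,A]$.

Every normal has the form $N_\alpha=\sum_i\alpha_iX_i$ with $\alpha\in\mathbb Z^n$. Almost surely, any $d+1$ or fewer linearly independent vectors $\alpha$ have linearly independent normals, and $d+1$ such walls have no common point in $\Theta$. Hence the vectors $\alpha$ of the walls through a point span a space of dimension at most $d$. They involve at most $3d$ indices, so their number is bounded.

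The *rank* of $\theta$ is the dimension of the span of its active normals. For the k-NN estimator, a point of rank $d$ is a *vertex*. A vertex is *simple* if exactly $d$ walls pass through it and their positions are at least $\sqrt h$ apart.

The walls divide $\Theta$ into finitely many open *chambers*. By Lemma 4.1, w.o.p. the denominator of $\widehat r_i$ exceeds a fixed multiple of $k$ whenever $|U_i|\le A$. Then $CV$ is continuous, and on each closed chamber it agrees with a $C^3$ function defined on a neighborhood. The spherical $\theta$-gradient $G(\theta,s)$ of this function is called a *chamber gradient*.

Set $J_n=a_n/n$ for the k-NN estimator and $J_n=k^{-2}$ for the kernel estimator.

**Lemma 4.2.** *(i) The difference $CV-M$ and its $s$-derivatives of order at most two are $\prec a_n$. Every chamber gradient satisfies*
$$G-\nabla_\theta M\prec a_n,\qquad\partial_s(G-\nabla_\theta M)\prec a_n,\qquad\partial_\theta G\prec h^{-2}.$$

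*(ii) At any point, a wall is active through $O_\prec(1)$ indices. Two chamber gradients at $\theta$ differ by $\Pi_\theta x$, where $x$ is in the span of the active normals and $|x|\prec J_n$.*

*(iii) The points of rank $r$ have $(d-r)$-dimensional volume $\prec n^{2r}$. For the k-NN estimator, the number of vertices that are not simple is $\prec n^{2d}\sqrt h$.*

**Lemma 4.3.** *(i) Almost surely $\mathcal N(s)\le n^C$ for all $s$, and*
$$\mathbb E\mathcal N(\theta_0)=\frac1{|\Theta|}\,\mathbb E\int_\Theta\mathcal N(s)\,ds.$$

*(ii) W.o.p., each map $s\mapsto G(\theta,s)$ is a diffeomorphism from the cap about $\theta$ onto a set containing a fixed ball about $0$. Where $G\prec a_n$, we have $|s-\theta|\prec a_n$, and the absolute Jacobian is $Q^d+O_\prec(a_n)$. If $\theta$ is a local minimizer of $CV(\cdot,s)$, then $G\prec J_n$.*

*(iii) Uniformly over Borel sets $B$ of points of rank $r$, the minimizers in $B$ contribute*
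$$O_\prec\big(h^{-2(d-r)}J_n^{\,r}\operatorname{vol}_{d-r}(B)\big)$$
*to $\int\mathcal N(s)\,ds$.*

## 5. Proofs

The constants $c,C$ may change from line to line. By Lemma 4.3(i), events whose probability is $O(n^{-D})$ for every $D$ can be discarded when computing expected counts.

**Proof of Theorem 3.1.** Lemmas 4.2(iii) and 4.3 give
$$\mathbb E\mathcal N_n^{\rm ker}\le n^{o(1)}\sum_{r=0}^dh^{-2(d-r)}(n^2k^{-2})^r=n^{o(1)}h^{-2d},$$
which is (i). We turn to (ii).

*Step 1: The mean Hessian.* Let $2c$ be a positive lower bound for $g_2f$ on $[-A,A]$. Choose a smooth function $\chi\ge c/2$, with bounded derivatives, such that $\chi(x)=x$ for $x\ge c$. Define $\widetilde{CV}$ by replacing each leave-one-out denominator $S_2$ by $\chi(S_2)$.

W.o.p., $\widetilde{CV}=CV$ everywhere. Since $q\ge3$, the derivatives of $\widetilde{CV}$ up to order two, and their Lipschitz constants, are bounded by $n^C(1+\max_i|X_i|)^C$.

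A reflection exchanges $\theta$ and $s$ and preserves the law of $X$. Both $\mathbb E\widetilde{CV}$ and $M$ are therefore symmetric in $(\theta,s)$. By Lemma 4.2(i), their $s$-Hessians differ by $o(1)$ uniformly. By symmetry, so do their $\theta$-Hessians.

*Step 2: Concentration.* Fix $\theta$ and take $s=\theta_0$. Let $\mathcal G$ be the set of samples for which $\max_i|X_i|\le\log n$ and every interval of length $2h$ contains at most $k$ projections. It has overwhelming probability.

An entry of the Hessian of $\widetilde{CV}$ has the form
$$\frac1{nh^2}\sum_i\Phi(X_i,\varepsilon_i,Y_i),\qquad Y_i=\frac1k\sum_{j\ne i}\phi(X_i,X_j,\varepsilon_j),$$
where the vector $\phi$ vanishes unless $D_{ij}<h$. On $\mathcal G$, the functions $\phi$ and $\Phi$, and the Lipschitz constant of $\Phi$ in $Y_i$, are bounded by a power of $\log n$. Each observation $j$ enters at most $k$ of the sums $Y_i$ with $i\neq j$. The entry is thus Lipschitz on $\mathcal G$ for the Hamming distance, with constant $(\log n)^C/(nh^2)$.

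As in [17], extend it to all samples with the same Lipschitz constant and the same bound. This changes its mean by $o(1)$. McDiarmid's inequality [18] bounds its deviation from the mean by $O_\prec(n^{-1/2}h^{-2})=O_\prec(n^{-2\eta})$. A net of polynomial size makes this bound uniform in $\theta$.

*Step 3: Conclusion.* For small $\delta_0$, the Hessian of $M(\cdot,\theta_0)$ is at least $QI/2$ on the closed cap. Hence w.o.p. $CV$ is strictly geodesically convex there. It is also uniformly close to $M$, so its minimum over the cap is interior. This is its only local minimizer in the cap. □

**Proof of Lemma 4.1.** W.o.p., $\max_i|X_i|\le\log n$. Apply Bernstein's inequality to the counts, for directions and endpoints in nets of mesh $n^{-3}$. A general count lies between two such counts whose means differ by $O(1)$. This proves (i).

For (ii), we have
$$\mathbb ES_l=\int L(y)(g_lf)(u+ty)\,dy.$$
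The representation $g_l=\mathbb E\,m(u\,s\cdot\theta+s\cdot\Pi_\theta X,\varepsilon)^{-l}$ shows that $g_l$ is smooth in $(u,\theta,s)$. Since $L$ is even, the bias and its derivatives in $\theta,u,s$ are $O(h^2)$. With one derivative in $t$, they are $O(h)$.

After truncation at $|X_j|\le\log n$, the summands of $ntS_l$ and their $s$-derivatives are bounded by a power of $\log n$. They vanish outside an event of probability $O(h)$. Bernstein's inequality gives a fluctuation $\prec k^{-1/2}$ for $S_l$ and its $s$-derivatives. A derivative in $\theta$, $u$ or $t$ multiplies this bound by $h^{-1}$.

The summands have polynomially bounded Lipschitz constants in the parameters, except for the jump of $L'$ at $\pm1$ when $q=1$. By (i), this jump affects $O_\prec(1)$ terms between neighboring points of a fine polynomial net. The bounds are therefore uniform.

Omitting one term changes the sums by $O_\prec(k^{-1})$, and their further derivatives by $O_\prec((kh)^{-1})$. The assertions for $R$ follow because $g_2f$ is bounded below. □

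**Proof of Lemma 4.2.** Consider first the k-NN estimator. Within a chamber, $T_i=D_{ij}$ for a fixed $j$. Let $R_i$ be $R$ with observation $i$ omitted, evaluated at $(U_i,T_i)$. At a point of the closed chamber where $|U_i|\le A$,
$$\nabla\widehat r_i=\nabla_\theta R_i+\partial_uR_i\,\nabla U_i+\partial_tR_i\,\nabla D_{ij}+\sum_l\beta_{il}(\nabla D_{il}-\nabla D_{ij}).\tag{5.1}$$
The last sum runs over the indices $l$ that are tied with $j$ at this point and are nearer than $j$ inside the chamber. Its coefficients are
$$\beta_{il}=\frac{L'(1-)\,(W_l^{-1}-\widehat r_iW_l^{-2})}{T_i\sum_{j'\ne i}W_{j'}^{-2}L(D_{ij'}/T_i)}\prec\frac1{kh},$$
and their $s$-derivatives obey the same bound. For the kernel estimator, (5.1) holds with $D_{ij}$ replaced by the constant $h$.

(i) By (5.1) and Lemma 4.1, replacing $\widehat r_i$ by $\rho(U_i;\theta,s)$ changes $CV$, its first two $s$-derivatives, $G$ and $\partial_sG$ by $O_\prec(a_n)$. The result is an average of independent $C^3$ functions with mean $M$. By Bernstein's inequality and a net, it is within $O_\prec(n^{-1/2})$ of $M$, together with its derivatives up to order two.

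The bound on $\partial_\theta G$ needs no cancellation. Each $\widehat r_i$ involves $O(k)$ weights, whose first and second derivatives are $\prec h^{-1}$ and $\prec h^{-2}$, and its denominator is at least $ck$.

(ii) For the first assertion, only a k-NN pair needs an argument. Let $z$ be its position. If it is active through $i$ and $U_i>z$, then $(z,2U_i-z)$ contains $k+O(1)$ projections. The right endpoints of two such intervals therefore have $O(1)$ projections between them. By Lemma 4.1(i), all these $U_i$ lie in an interval of length $\prec1/n$, so there are $O_\prec(1)$ of them. The case $U_i<z$ is symmetric.

The first two terms in (5.1), and the factor $\partial_tR_i\prec a_n$, do not depend on the chamber. Each difference $\nabla D_{il}-\nabla D_{ij}$ is, up to sign, a projected active normal. Summing over the $O_\prec(1)$ affected indices and dividing by $n$ proves the second assertion.

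(iii) Cover $\Theta$ by $O(n^d)$ caps of radius $1/n$. Within one cap, all $U_i$ and $T_i$ vary by $O_\prec(1/n)$. By Lemma 4.1(i), for each $i$ only $O_\prec(1)$ indices $j$ can satisfy $D_{ij}=T_i$ somewhere in the cap. Thus $O_\prec(n)$ walls are active somewhere in it.

Any $r$ of these walls with independent normals meet the cap in volume $O(n^{-(d-r)})$. The total volume is $\prec n^dn^rn^{-(d-r)}=n^{2r}$.

At a vertex, choose $d$ active walls with independent normals. The projections indexed by an active wall lie within $O(h)$ of its position. If the positions are $\sqrt h$ apart, the vectors $\alpha$ therefore have disjoint supports. The vector of any other wall through the vertex lies in their span and has at most three nonzero entries, so it is proportional to one of them. The vertex is then simple.

Hence, at a vertex that is not simple, two of the chosen positions are within $\sqrt h$. Given one of these two walls, Lemma 4.1(i) leaves $O_\prec(n\sqrt h)$ choices for the other in the same small cap. This gains the factor $\sqrt h$. □

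**Proof of Lemma 4.3.** (i) By rotation invariance, the law of $\mathcal N(s)$ does not depend on $s$. This gives the identity.

For the bound, we use the following consequence of effective quantifier elimination and of the standard bounds on connected components [19, Chapters 7 and 14]. A set defined by a prenex first-order formula with a bounded number of real variables, involving at most $P\ge2$ polynomials of degree at most $P$, has at most $P^C$ connected components.

For fixed data, the walls and the knots of $\omega$ cut $\Theta$ into polynomially many cells. On each cell, $CV$ is a rational function of degree $O(n)$. The set of strict local minimizers in the cap is thus defined by such a formula, with $P\le n^C$. This set is countable, so its components are points.

(ii) Parametrize the cap about $\theta$ by $y=\Pi_\theta s$, so that $|y|=\sin\varphi$. Then
$$\nabla_\theta M=-F'(\varphi)\,y/|y|,$$
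whose derivative in $y$ is $-QI+O(|y|^2)$. Choose $\delta_0$ so that the remainder has norm at most $Q/4$. By Lemma 4.2(i), w.o.p. $\|\partial_yG+QI\|\le Q/2$ on the whole parameter ball, and $G(\theta,\theta)\prec a_n$. The inverse function theorem gives the assertions about the map.

At a local minimizer, $0$ lies in the convex hull of the chamber gradients. Otherwise, some direction would be a direction of descent in every adjacent chamber. Lemma 4.2(ii) now yields
$$G(\theta,s)=\Pi_\theta x,\qquad x\in\operatorname{span}\{\text{active normals}\},\quad|x|\prec J_n.\tag{5.2}$$

(iii) Split $B$ into finitely many Borel pieces, each with a fixed set of active walls and contained in one closed chamber. Each piece lies in a sphere of dimension $d-r$. By the argument for (ii), equation (5.2) defines $s$ as a $C^1$ function of $(\theta,x)$, where $x$ ranges over an $r$-dimensional ball of radius $\prec J_n$.

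The derivatives of this function are $\prec h^{-2}$ in $\theta$ and $O(1)$ in $x$, so its Jacobian is $\prec h^{-2(d-r)}$. The area formula, which counts preimages with multiplicity, gives the bound. □

**Proof of Theorem 3.2.** The localization statement follows from Lemma 4.3(ii).

A normal variable $\gamma$ satisfies $\mathbb E|\gamma|\asymp|\mathbb E\gamma|+(\operatorname{Var}\gamma)^{1/2}$. Hence (H2) and (3.1) give $\Lambda_n\asymp na_n\ge n^{4/5}$. It remains to prove
$$\mathbb E\mathcal N_n^{\rm kNN}=(\Lambda_n/Q)^d+o((na_n)^d).$$

*Step 1: Reduction to simple vertices.* We have $n^2J_n=na_n$ and $h^{-2}\le k^{-1/2}na_n$. By Lemmas 4.2(iii) and 4.3(iii), points of rank less than $d$ contribute $O_\prec(k^{-1/2}(na_n)^d)$ to $\int\mathcal N(s)\,ds$. Vertices that are not simple contribute $O_\prec(\sqrt h\,(na_n)^d)$. Both terms are negligible.

*Step 2: The kink across a wall.* Let $\theta$ be a simple vertex with normals $N_1,\dots,N_d$. Suppose wall $\nu$ is active through $i$, with tied indices $j,l$. By simplicity, there is no third tied index.

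The open window $(U_i-T_i,U_i+T_i)$ contains $k-1$ or $k$ projections, counting $U_i$. In the first case, $T_i=\max(D_{ij},D_{il})$ near $\theta$, and we put $\varsigma_i=1$. In the second case, $T_i=\min(D_{ij},D_{il})$, and we put $\varsigma_i=-1$.

At nearby points $\theta'$, we have $D_{il}-D_{ij}=\pm\theta'\cdot N_\nu$. By (5.1), the derivative of $CV$ in a tangent direction $v$ is
$$G\cdot v+\sum_{\nu=1}^dc_\nu(s)\,(N_\nu\cdot v)_+,\tag{5.3}$$
where $G$ belongs to the adjacent chamber on which all $\theta'\cdot N_\nu$ are negative, and
$$c_\nu(s)=-\frac2n\sum_i\varsigma_i\,\omega(U_i)(W_i-\widehat r_i)\,\partial_tR_i+O_\prec(k^{-2}).$$
The sum runs over the indices through which the wall is active. In particular, $c_\nu\prec J_n$.

We now approximate $c_\nu$ by a function of the marked points $(U_j,\varepsilon_j)$ alone. Put $\Psi(y)=-(yL(y))'$ on $(-1,1)$ and $\Psi=0$ elsewhere. With $W_j^0=m(U_j,\varepsilon_j)$, define
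$$\widehat\gamma(u,t)=\frac1{nt^2g_2(u)f(u)}\sum_j\frac{W_j^0-\rho(u)}{(W_j^0)^2}\,\Psi\Big(\frac{U_j-u}t\Big).$$
This equals $(\partial_tS_1-\rho\,\partial_tS_2)/(g_2f)$ at $s=\theta$. Since $\partial_tR=(\partial_tS_1-R\,\partial_tS_2)/S_2$, Lemma 4.1(ii) gives
$$\partial_tR_i=\widehat\gamma(U_i,T_i)+O_\prec(a_n^2)\qquad\text{when }|s-\theta|\prec a_n.$$
Moving $u$ and $t$ by $O_\prec(1/n)$ changes $\widehat\gamma$ by $O_\prec((kh)^{-1})$. Indeed, $O(k)$ summands change by $O_\prec(1/k)$ each, and $O_\prec(1)$ summands enter or leave.

At any point of a wall, with position $z$, put $\xi_i=m(z,\varepsilon_i)-\rho(z)$ and define $\widehat c$ as follows.

- For a triple with center $i$, let $t=D_{ij}$ and
$$\widehat c=-\frac2n\,\omega(z)\,\varsigma\,\xi_i\,\widehat\gamma(z,t).$$
Here $\varsigma=1$, $-1$ or $0$, according as $(z-t,z+t)$ contains $k-1$, $k$ or another number of projections.

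- For a pair, let $x_1\le x_2\le\cdots$ be the positive values of $U_j-z$. Then $\widehat c$ is the sum of
$$-\frac2n\,\omega(z)\,\widehat\gamma\Big(z+\frac{x_{k-1}}2,\frac{x_{k-1}}2\Big)\Bigg[\sum_{x_{k-1}<2(U_i-z)<x_k}\xi_i-\sum_{x_k<2(U_i-z)<x_{k+1}}\xi_i\Bigg]\tag{5.4}$$
and the corresponding term on the left of $z$.

We truncate each term, setting it to zero unless $t$, or respectively both $x_{k-1}/2$ and $x_{k+1}/2$, lie within $t_n(z)/4$ of $t_n(z)$. By Lemma 4.1(i), w.o.p. this truncation changes nothing.

At a simple vertex with $\omega(z)\ne0$, the two sums in (5.4) run exactly over the indices to the right of $z$ with $\varsigma_i=1$ and $\varsigma_i=-1$. For $|s-\theta|\prec a_n$, we also have $W_i-\widehat r_i=\xi_i+O_\prec(a_n)$ and $\omega(U_i)=\omega(z)+O(h)$. Therefore
$$c_\nu(s)=\widehat c_\nu+O_\prec(a_nJ_n)\qquad\text{when }|s-\theta|\prec a_n.\tag{5.5}$$

*Step 3: Integration over the true index.* Write $G=-\sum_\nu\lambda_\nu N_\nu$. By (5.3), the conditions $0\le\lambda_\nu\le c_\nu(s)$ are necessary for a local minimum. The strict inequalities are sufficient for a strict local minimum.

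By Lemma 4.3(ii), (5.5) applies whenever all $\lambda_\nu\prec J_n$. Consider the set of $s$ for which $\theta$ is counted in $\mathcal N(s)$. Its image under $-G$ lies between two parallelepipeds with edges $(\widehat c_\nu\pm O_\prec(a_nJ_n))_+N_\nu$. The measure of this set is thus
$$Q^{-d}\,V\prod_\nu(\widehat c_\nu)_++O_\prec(a_nJ_n^d),$$
where $V$ is the $d$-dimensional volume spanned by $N_1,\dots,N_d$. Summing over the $O_\prec(n^{2d})$ vertices gives
$$\mathbb E\mathcal N_n^{\rm kNN}=\frac{Q^{-d}}{|\Theta|}\,\mathbb E\sum_{\{\alpha_1,\dots,\alpha_d\}}\ \sum_\theta\mathbf 1_{\rm sep}\,V\prod_\nu(\widehat c_\nu)_++o((na_n)^d).\tag{5.6}$$
The first sum is over unordered sets of walls with disjoint supports, and the second is over their two common points. The indicator requires the positions to be at least $\sqrt h$ apart.

No further restriction is needed in (5.6). If all $\widehat c_\nu\ne0$, the walls are active, and the vertex is simple by the proof of Lemma 4.2(iii). The truncation bounds each $\widehat c_\nu$ by $n^C$, so exceptional events are negligible in this sum as well.

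*Step 4: Factorization.* Fix $\alpha_1,\dots,\alpha_d$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto their span. Let $\mathbf X$ be the matrix with rows $X_i$. Choose one of the two common points $\theta$ by an independent fair coin.

The normals and $\theta$ are determined by $P\mathbf X$ and the coin, while $\mathbf X\theta=(I-P)\mathbf X\theta$. Hence $(U_1,\dots,U_n)$ has law $N(0,I-P)$ and is independent of the normals.

By Gram–Schmidt orthogonalization, $V/\prod_\nu|\alpha_\nu|$ is a product of independent chi variables with $2,\dots,d+1$ degrees of freedom. Its mean is $2^{d/2}\Gamma(1+d/2)$. The duplication formula gives
$$\frac{2\,\mathbb EV}{|\Theta|}=d!\prod_\nu\frac{|\alpha_\nu|}{\sqrt{2\pi}}.$$
The factor $d!$ turns the sum in (5.6) into a sum over ordered tuples.

Under $N(0,I-P)$, the coordinates in different supports are independent, and the remaining coordinates are independent standard normals. The two types of wall receive the following weights.

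- There are asymptotically $n^2/2$ pairs. For each, $|\alpha|=\sqrt2$ and $z$ has density $2\sqrt\pi f(z)^2$. The total weight is $n^2f(z)^2\,dz$.
- There are asymptotically $n^3/2$ triples. For each, $|\alpha|=\sqrt6$ and $(z,t)$ has density $2\sqrt{12\pi}\,f(z)f(z-t)f(z+t)$ on $t>0$. The total weight is $6n^3f(z)f(z-t)f(z+t)\,dz\,dt$.

Condition on the marked points indexed by the supports. By truncation, we need only consider the case where those of wall $\nu$ lie in $I_\nu=[z_\nu-Ch,z_\nu+Ch]$, with $z_\nu\in\operatorname{supp}\omega$. Then $\widehat c_\nu$ depends only on the marked points in $I_\nu$. These intervals are disjoint and have total normal probability $w\asymp h$.

The number of remaining points in their union is binomial, with parameters $n-O(1)$ and $w$. By Stirling's formula, its probabilities are $1+o(1)$ times those of a Poisson variable with mean $nw$, uniformly within $k^{1/2}n^{\eta/4}=o(\sqrt n)$ of $nw$. Both variables lie in this range w.o.p.

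We may therefore replace the remaining points by a Poisson process of intensity $nf$ with independent marks. Denote its expectation by $\mathbb E^*$. The restrictions to the $I_\nu$ are now independent, and (5.6) becomes
$$\mathbb E\mathcal N_n^{\rm kNN}=(1+o(1))\,Q^{-d}\int\mathbf 1_{\rm sep}\prod_\nu\big(p_2(z_\nu)+p_3(z_\nu)\big)\,dz_1\cdots dz_d+o((na_n)^d),\tag{5.7}$$
where
$$p_2(z)=n^2f(z)^2\,\mathbb E^*(\widehat c_{\rm pair})_+,\qquad p_3(z)=6n^3\int_0^\infty f(z)f(z-t)f(z+t)\,\mathbb E^*(\widehat c_{\rm triple})_+\,dt.$$

*Step 5: A central limit theorem in one window.* The estimates below are uniform in $z\in\operatorname{supp}\omega$. To prove them, it suffices to consider subsequences along which $z$ and $h/a_n$ converge.

Suppose that $u=z+O(h)$ and $t/t_n(z)\to1$. Suppose also that the window $(u-t,u+t)$ contains $k+O(1)$ independent marked points with density proportional to $f$.

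The function $(g_1-\rho(u)g_2)f$ vanishes at $u$, and its second derivative there is $(g_2fb)(u)$. The function $\Psi$ is even, and integration by parts gives $\int y^2\Psi=2\kappa_1$ and $\int\Psi^2=\kappa_2$. Taylor expansion yields
$$\mathbb E\widehat\gamma=\kappa_1b(z)t_n(z)+o(a_n),\qquad\operatorname{Var}\widehat\gamma=(1+o(1))\frac{2\kappa_2\tau^2(z)}{k\,t_n(z)^2}.$$

The summands are bounded. By the central limit theorem, $\widehat\gamma/a_n$ and $\gamma_1/a_n$ have the same limit law. The fourth moment of $\widehat\gamma/a_n$ is bounded, and this holds for every $t$ allowed by the truncation. Changing a bounded number of points alters $\widehat\gamma$ by $O((kh)^{-1})=o(a_n)$.

*Step 6: Triples.* Let $w(t)=\int_{z-t}^{z+t}f$. The signs $\varsigma=1$ and $\varsigma=-1$ occur when the window contains $j=k-2$ and $j=k-1$ Poisson points, respectively.

For each of these $j$, the function $w\mapsto n\,e^{-nw}(nw)^j/j!$ is a probability density, concentrated where $nw/k\to1$. On the truncation range, $w'(t)=2f(z)(1+o(1))$. The residual of the center is independent of the Poisson points. Step 5 gives
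$$p_3(z)=\frac{6n^3f(z)^3}{2nf(z)}\cdot\frac{2\omega(z)}n\big\{\mathbb E(-\xi\gamma_1)_++\mathbb E(\xi\gamma_1)_++o(a_n)\big\}.$$
Hence
$$p_3(z)=6n\,\omega(z)f(z)^2\,\mathbb E|\xi\gamma_1|+o(na_n).$$

*Step 7: Pairs.* The two sides of $z$ are independent, so consider the right side. The Poisson intensities of $z+(x_{k-1},x_k)$ and $z+(x_k,x_{k+1})$ are independent standard exponential variables $E_1,E_2$. Also, $x_{k-1}/(2t_n(z))\to1$ in probability.

Given $x_{k-1},x_k,x_{k+1}$, the $k-2$ points of $(z,z+x_{k-1})$ are independent, with density proportional to $f$. The sums in (5.4) select the points in two disjoint subintervals, whose conditional probabilities are $(1+o_{\mathbb P}(1))E_j/(2k)$. Given $E_1,E_2$, the two counts converge to independent Poisson variables with means $E_1/2$ and $E_2/2$. Their unconditional limits are independent, with law
$$\int_0^\infty e^{-x}\,e^{-x/2}\frac{(x/2)^j}{j!}\,dx=\frac23\,3^{-j}.$$
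The bracket in (5.4) therefore has the same limit law as $B_1-B_2$.

Now condition also on the selected points and their marks. The other points are independent on the window with the two subintervals removed. The removed part has relative probability $O_{\mathbb P}(1/k)$, so the conclusion of Step 5 still holds. Thus $\widehat\gamma/a_n$ is asymptotically independent of the bracket.

Under the truncation, the selection probabilities are at most $CE_j/k$, so the bracket has a bounded fourth moment. By the Cauchy–Schwarz inequality, its product with $\widehat\gamma/a_n$ is uniformly integrable. The limiting sum of the two sides is symmetric, so the mean of its positive part is half its mean absolute value. Hence
$$p_2(z)=n\,\omega(z)f(z)^2\,\mathbb E\big|\gamma_1(B_1-B_2)+\gamma_2(B_3-B_4)\big|+o(na_n).$$

*Step 8: Conclusion.* The function $p_2+p_3$ is $O(na_n)$ and vanishes outside the support of $\omega$. Its integral is $\Lambda_n+o(na_n)$. The separation condition in (5.7) removes a set of measure $O(\sqrt h)$ from $(\operatorname{supp}\omega)^d$. The integral in (5.7) is therefore $\Lambda_n^d+o((na_n)^d)$, which proves the theorem. □

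## 6. Discussion

### 6.1. Methodological takeaways

*Why does a smoother kernel not help?* With a fixed bandwidth, a kink arises when an observation crosses the edge of a window, and it disappears if $L'(1)=0$. With nearest neighbors, the radius itself has a kink, which acts on all the weights at once. Its size is governed by the derivative of the smoother with respect to its bandwidth. This derivative has order $k/n+nk^{-3/2}$ for every $q$.

*Why the exponent 4/5?* The two terms of this derivative come from the bias and from the noise of the smoother. They balance at $k\asymp n^{4/5}$. The usual choice of $k$ therefore also gives the fewest local minima in order of magnitude. For a search space of dimension five, which is the dimension used in [10], their expected number is then of order $n^{16/5}$.

### 6.2. Limitations and extensions

Theorem 3.2 concerns the expected count. We have not proved that the count concentrates around its mean. The minimizers counted all converge to the true index, so their number does not imply inconsistency.

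We study a trimmed criterion on the whole sphere of a deterministic subspace, whereas [10] evaluates an untrimmed criterion on a finite grid built from empirical eigenfunctions. The proof uses both independence and Gaussian rotation invariance. The count for general quasi-associated curves remains open.

## 7. Conclusions

Kernel and k-NN smoothers give index criteria with the same limit but very different local structure. Under the assumptions of Section 3, a smooth kernel with the usual fixed bandwidth gives one local minimum near the true index with overwhelming probability. The k-NN radius raises the expected number to $(1+o(1))(\Lambda_n/Q)^d$, which is at least of order $n^{4d/5}$. This gives a precise form to the sensitivity suggested in [10].
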